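# Measuring Coverage Error in Online Conformal Prediction: Optimal Backtests for Dependent Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean absolute coverage error (MACE) of an interval method is the average distance between its conditional coverage and the nominal level. Huang and Qiu bound it for feature fitted conformal prediction, but treat it as unobservable. We determine how accurately it can be measured from one dependent series.

For every dominated model with bounded, conditionally continuous scores, the smallest expected bound that can be certified for all exact forecasts is within a factor of two of the minimax MACE. When the conditional distribution functions are Lipschitz and the quantile is linear in the features up to a drift of bounded variation, we give confidence intervals of optimal width. The obstruction is exact: a law with zero error is a mixture of laws whose error is of the minimax order.

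Two further results concern one-step forecasts. For nonrandom offsets and any shift-closed class of quantile paths, we identify the exactly optimal bound that uses only hit indicators. Under pure drift, such bounds cannot beat $T^{-1/3}$, even on i.i.d. scores. A backtest that also examines the scores attains $T^{-2/5}$ there, up to logarithms, and its validity does not require independence.

## 1 Introduction

Prediction intervals for time series guide decisions in traffic control, energy and health care, so they should be reliable at the moment they are used. Online conformal methods [1] guarantee only a long-run coverage frequency. Huang and Qiu [2] therefore study a stronger criterion,

$$\mathrm{MACE}=\frac1T\sum_{t=1}^T\big|P(y_t\in C_t)-(1-\alpha)\big|.$$

We read the probability as conditional on the information available when $C_t$ is issued. Their method, FFDCI, fits an error quantile to the features of a deep forecaster and adjusts it online. They regard MACE itself as unmeasurable, and report coverage over windows of 100 steps instead.

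A measurement of MACE needs two properties: (1) **validity** under dependence and feedback, and (2) **resolution**, so that a good method receives a small bound. Existing diagnostics [3–5] supply evidence against a method, but no upper bound on its error. With independent data there is reason for optimism, because testing is easier than learning. A Lipschitz drift can be detected at size $T^{-2/5}$, although it can be estimated only to $T^{-1/3}$ [6]. We determine when this advantage survives in time series.

**Algorithmic Contributions.** We give two backtests that return two-sided confidence intervals for the MACE of any method, given a model for the conditional quantile. Neither assumes mixing or stationarity.

**Theoretical Contributions.**

- In every dominated model with bounded, conditionally continuous scores, certifying MACE and minimizing it are equivalent up to a factor of two (Theorem 3.1).
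- For Lipschitz distribution functions and a linear quantile head with drift, we find the common rate up to constants. Errors of this order can be hidden perfectly, even for a method without feedback (Theorem 3.3).
- For one-step forecasts, nonrandom offsets and shift-closed classes, we find the best hit-based bound with constant one (Theorem 3.5).
- For one-step forecasts under pure drift, examining the scores improves the exponent (Theorem 3.6).

In the last setting, suppose that the fitted quantile is exactly right. The smallest valid upper bound on its MACE then has the following order.

| Backtest uses | i.i.d. scores | worst such law in the model |
|---|---|---|
| hits | $T^{-1/3}$ | $T^{-1/3}$ |
| all data | $T^{-2/5}$, up to logarithms | $T^{-1/3}$ |

## 2 Method

### 2.1 Key idea

An interval can overcover only if its radius exceeds the true quantile. A model for the quantile therefore restricts the *signs* of the coverage errors, and MACE is bounded by the best correlation between the hits and an allowed sign pattern.

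The *sizes* of the errors are not fixed by the model, and they may react to the past. They can react so that overcoverage and undercoverage cancel under the observer's posterior at every round. The hits are then exactly those of a perfect method. This reaction does leave a trace in the timing of the scores near the boundary of the interval, and our second backtest looks for it.

### 2.2 Problem definition

Fix one dimension and one prediction step $j$. Write $T=nj$ with $n$ an integer, and $\tau=1-\alpha$. In round $t$ the forecaster produces features $z_t$, a forecast $\hat y_t$ and a fitted quantile $\hat q_t$. The score $s_t=|y_t-\hat y_t|-\hat q_t$ is revealed $j$ rounds later. A *law* is a joint distribution of $(z_t,s_t)_{t\le T}$.

Let $\mathcal F_t$ be generated by $z_1,\dots,z_t$, by $s_1,\dots,s_{t-j}$ and by an independent seed. A *method* chooses an $\mathcal F_t$-measurable offset $q_t$ and uses the radius $\hat q_t+q_t$. FFDCI is one example. The *frozen head* is the method $q_t\equiv0$. Put

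$$F_t(q)=P(s_t\le q\mid\mathcal F_t),\qquad u_t(q)=F_t(q)-\tau,\qquad \mathrm{MACE}=\frac1T\sum_t|u_t(q_t)|.$$

Throughout, $F_t$ is continuous. A method is *exact* under a law if its MACE is zero almost surely. Its hits are $H_t=\mathbb I(s_t\le q_t)$, and $\xi_t=H_t-\tau$.

A *backtest* is a possibly randomized function of $(z_t,q_t,s_t)_{t\le T}$. It is *hit-based* if it uses only $(z_t,q_t,H_t)_{t\le T}$.

### 2.3 Backtest from hits

**Algorithm 1.** The inputs are an error probability $\beta$, an approximation allowance $\varepsilon$, and a finite family $\mathcal N$ of candidate quantile paths $g$, with each $g_t$ being $\mathcal F_t$-measurable.

1. Compute $\hat M=\max_{g\in\mathcal N}\frac1T\sum_t\operatorname{sign}(q_t-g_t)\,\xi_t$.
2. Set $x=\sqrt{\log(2|\mathcal N|/\beta)/(2n)}$.
3. Return $[\hat M-x,\ \hat M+x+2\varepsilon]\cap[0,1]$.

### 2.4 Backtest from scores

Here $j=1$. Let $m$ be the largest power of two not exceeding $T^{3/5}$, and form $K=\lfloor T/m\rfloor$ consecutive blocks of $m$ rounds. Let $\hat G$ be the empirical distribution of the scores, and $\hat c$ the $\lceil\tau T\rceil$-th smallest score. Put $\lambda=6\log T$, and for each block $b$ put

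$$S_b=\sum_{t\in b}\big(\mathbb I(s_t\le\hat c)-\tau\big).$$

**Algorithm 2.** The input is a density bound $L$. Check the following conditions for all intervals $I$ of rounds and all real intervals $J$.

- (C1) $\big|\#\{t\in I:s_t\in J\}-|I|\hat G(J)\big|\le\lambda\big(\sqrt{|I|\hat G(J)}+1\big)$.
- (C2) $\hat G(J)\le2L|J|+\lambda/T$.
- (C3) $\sum_bS_b^2\le Km\alpha\tau+T^{4/5}\log T$.

If all three hold, report

$$\tilde M=\frac1T\sum_t\big|H_t-\mathbb I(s_t\le\hat c)\big|.$$

Otherwise use Algorithm 1.

### 2.5 Benefits of the proposed approach

**Against windowed coverage.** Feedback can make the windowed proxy prefer a poor method to a perfect one. Take $j=1$, $\alpha\le1/2$ and i.i.d. scores uniform on $[-\tau,\alpha]$. Run the update $q_{t+1}=q_t-\xi_t$ from $q_1=0$.

Then $|q_t|\le1$, so every window of $m$ rounds has coverage within $2/m$ of $\tau$. But consecutive offsets differ by at least $\alpha$, so $\mathrm{MACE}\ge\alpha/2$ for even $T$. With $\alpha=0.1$ and $m=100$, this method has a proxy of at most $0.02$ and a MACE of at least $0.05$. An exact method has an expected proxy of about $0.024$.

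**Against other diagnostics.** The lower end of Algorithm 1 needs no model, like the diagnostic of [4]. The upper end lets a user conclude that MACE is small.

## 3 Theoretical Results

### 3.1 Certifying and minimizing MACE

For a family $\mathcal P$ of laws, let

$$\mathsf{Learn}(\mathcal P)=\inf_{\text{method}}\ \sup_{P\in\mathcal P}E\,\mathrm{MACE}.$$

A *certificate* is a bounded backtest $U$ such that $EU\ge E\,\mathrm{MACE}$ for every method and every $P\in\mathcal P$. Its *resolution* is the supremum of $EU$ over all pairs of a law and a method that is exact under it. That law need not lie in $\mathcal P$, just as in the usual backtesting null [3]. Let $\mathsf{Cert}(\mathcal P)$ be the infimum of the resolution over all certificates.

**Theorem 3.1 (Equivalence).** *Suppose that scores lie in a fixed compact interval and that $\mathcal P$ is dominated by one probability measure. Then, for every $j$ and $T$,*

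$$\mathsf{Learn}(\mathcal P)\le\mathsf{Cert}(\mathcal P)\le2\,\mathsf{Learn}(\mathcal P).$$

The lower bound uses a Bayesian method and a law that may lie outside the model. The next theorem needs neither.

### 3.2 Bounds for feature fitted quantiles

**Assumption 3.2.** Each $F_t$ is $L$-Lipschitz, and $z_t\in\mathbb R^d$ satisfies $\|z_t\|_1\le1$. There are $\theta\in[-B,B]^d$ and a nonrandom drift $a$ with $|a_1|+\sum_t|a_{t+1}-a_t|\le V$ such that

$$F_t\big(\langle\theta,z_t\rangle+a_t\big)=\tau\quad\text{for all }t.$$

The Lipschitz condition is the one used in [2], and $V$ bounds a path length of the kind that appears in its proof. The features and the rest of $F_t$ may depend on the past arbitrarily. We call the case $d=0$ *pure drift*.

**Theorem 3.3 (Optimal rate).** *Let $\mathcal P$ consist of all laws satisfying Assumption 3.2. Suppose either that $2\le d\le n$ and $LB\ge1$, or that $d=0$ and $LV\ge1$. Put*

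$$r=\min\left\{1,\ \sqrt{\frac dn\log\frac{2LBn}{d}}+\Big(\frac{LV}{n}\Big)^{1/3}\right\},\qquad n=\frac Tj,$$

*omitting the square root when $d=0$. There are $c,C>0$, depending only on $\alpha$, with the following properties.*

*(a) For suitable $\mathcal N$ and $\varepsilon$, Algorithm 1 returns an interval of length at most $C\big(r+\sqrt{\log(1/\beta)/n}\big)$. For every method and every $P\in\mathcal P$, it contains MACE with probability at least $1-\beta$.*

*(b) There are finitely many $P_\omega\in\mathcal P$ whose uniform mixture $P_0$ lies in $\mathcal P$ and makes the frozen head exact. Yet if $\omega$ is uniform and the data follow $P_\omega$, the MACE of the frozen head under $P_\omega$ is at least $cr$ with probability at least $0.99$.*

*(c) $cr\le\mathsf{Learn}(\mathcal P)\le Cr$.*

By (b), every test has average power against the $P_\omega$ exactly equal to its false alarm rate under $P_0$. Moreover, any $U$ with $P(\mathrm{MACE}\le U)\ge1-\beta$ on $\mathcal P$ satisfies

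$$P_0(U\ge cr)\ge0.99-\beta,\tag{1}$$

although the error under $P_0$ is zero. Thus (a) is optimal for fixed $\beta<0.49$.

A lower bound on the densities does not change the exponent.

**Proposition 3.4.** *Let $d=0$, $j=1$, $L=2$, $V=1$ and $\kappa\in(0,\frac12]$. For large $T$ there are laws $P_\omega$ and $P_0$ satisfying Assumption 3.2, with all conditional densities supported on $[-\tau,\alpha]$ and lying in $[1-\kappa,1+\kappa]$ there, such that:*

- *the frozen head is exact under $P_0$;*
- *under each $P_\omega$, its MACE is surely at least $c(\alpha,\kappa)(T\log T)^{-1/3}$;*
- *the uniform mixture of the $P_\omega$ is within total variation $2/T$ of $P_0$.*

### 3.3 Exact bound for hit-based backtests

Let $j=1$, and let the features and offsets be nonrandom. Let $\mathcal G\subset\mathbb R^T$ be any nonempty class that is *shift-closed*, meaning closed under adding constants. Let $\mathcal P(\mathcal G)$ consist of the laws for which some $g\in\mathcal G$ satisfies $F_t(g_t)=\tau$ for all $t$. No Lipschitz condition is imposed.

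Let $\Sigma$ be the set of vectors $\operatorname{sign}(q-g)$, $g\in\mathcal G$, that have no zero entry. Put

$$\hat M=\max_{\sigma\in\Sigma}\frac1T\sum_t\sigma_t\xi_t,\qquad x=\sqrt{\frac{\log(1/\beta)}{2T}}.$$

Here $P_0$ and $E_0$ refer to i.i.d. Bernoulli$(\tau)$ hits, which every exact method produces.

**Theorem 3.5 (Exact optimality).**

*(a) On $\mathcal P(\mathcal G)$, we have $E\,\mathrm{MACE}\le E\hat M$ and $P(\mathrm{MACE}\le\hat M+x)\ge1-\beta$.*

*(b) Let $U$ be hit-based. If $E\,\mathrm{MACE}\le EU$ on $\mathcal P(\mathcal G)$, then $E_0U\ge E_0\hat M$. If $P(\mathrm{MACE}\le U)\ge1-\beta$ on $\mathcal P(\mathcal G)$, then $P_0(U\ge\hat M-x)\ge1-2\beta$.*

The quantity $E_0\hat M$ is a Rademacher-type complexity of $\Sigma$. It looks like overfitting bias, but none of it can be subtracted safely.

If $\mathcal G-q$ consists of all functions constant on given disjoint windows of equal length, then $\hat M$ is the windowed proxy of [2] for those windows. The proxy is thus optimal among hit-based bounds in this model, although it fails under feedback (Section 2.5).

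### 3.4 Bound for score-based backtests

**Theorem 3.6 (Scores improve the exponent).** *Let $d=0$ and $j=1$. Fix $L$ and $V$ with $LV\ge1$, and let $T$ be large. Constants depend only on $\alpha$ and $LV$.*

*(a) If the scores are i.i.d. with an $L$-Lipschitz distribution function, then (C1)–(C3) hold with probability $1-O(1/T)$.*

*(b) For every method and every law satisfying Assumption 3.2,*

$$P\Big(\text{(C1)–(C3) hold and }|\tilde M-\mathrm{MACE}|>T^{-2/5}\log^CT\Big)=O(1/T).$$

*(c) There is an i.i.d. law in the model, with exact frozen head, that has the following property. Every $U$ with $P(\mathrm{MACE}\le U)\ge1-\beta$ on the model is at least $cT^{-2/5}$ with probability at least $0.99-\beta$. If $U$ is hit-based, the same holds with $cT^{-1/3}$.*

The checks may fail under an exact but dependent law, as Theorem 3.3(b) requires. They do not prove independence, but they exclude the dependence that could hide a larger error.

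All proofs are in Appendix B.

## 4 Conclusion

Given a model for the quantile, MACE can be measured from one dependent series. In the worst case, it can be certified only down to the order that an optimal method achieves. Under pure drift with i.i.d. one-step scores, a finer measurement is possible, but it must use more than the hits.

Several limits remain. Upper bounds require a model, as they already do for binary regression with independent data [7]. The family $\mathcal N$ is exponentially large. Theorems 3.5 and 3.6 cover only $j=1$, and we report no experiments.

## Appendix A. Related Work

### A.1 Achieving conditional coverage

Liang et al. [8] obtain minimax rates for independent data with drift. Areces et al. [9] prove convergence of conditional coverage for linear quantiles, and He and Yang [10] treat multi-step forecasts under mixing. These works construct intervals. Our subject is their evaluation, and Theorem 3.3(c) serves as the benchmark for it.

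### A.2 Evaluating conditional coverage

The closest works are [4] and [5]. Braun et al. [4] bound the absolute coverage error from below by correlating hits with learned signs, and $\hat M$ has this form. Antonov et al. [5] give sequential tests under dependence, and show that an auditor who lacks a feature can be powerless. In Theorem 3.3(b), the auditor sees everything that the method sees.

For i.i.d. data, minimax limits for assessing calibration appear in [11, 12]. Garg et al. [13] find that testing can also lose its advantage over learning when each sample has its own distribution.

### A.3 Techniques

The mixture and minimax argument in Theorem 3.1 follows Sandroni's proof that forecast tests can be manipulated [14]. Lemma B.1(i) is a version of the Scheffé comparison [15]. The learner in Theorem 3.3(c) is a form of probabilistic bisection [16, 17]. Balancing a posterior by feedback goes back to [16], and spending a block of rounds at each level of a tree comes from [18]. Condition (C3) and the $T^{-2/5}$ lower bound follow Ingster's method [6].

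## Appendix B. Proofs

**Lemma B.1.**

*(i) Let $\sigma\in[-1,1]$ equal $\operatorname{sign}(q-g)$ whenever $q\ne g$. Then $|u_t(q)|\le\sigma u_t(q)+2|u_t(g)|$.*

*(ii) Let $\sigma_t\in[-1,1]$ be $\mathcal F_t$-measurable. Then $Z=\frac1T\sum_t\sigma_t(\xi_t-u_t(q_t))$ has mean zero, and $P(Z>x)\le e^{-2nx^2}$ for $x>0$.*

*Proof.* (i) Monotonicity gives $|u_t(q)-u_t(g)|=\sigma(u_t(q)-u_t(g))$. Now apply the triangle inequality.

(ii) Along each residue class modulo $j$, the summands are martingale differences with conditional range at most one. By Hoeffding's lemma, their average $Z'$ satisfies $Ee^{yZ'}\le e^{y^2/(8n)}$. By convexity, so does $Z$. Chernoff's bound finishes the proof. ∎

### B.1 Proof of Theorem 3.1

**Step 1: upper bound.** Take $\ell>\mathsf{Learn}(\mathcal P)$ and a method $\tilde q$ whose expected MACE is at most $\ell$ on $\mathcal P$. The auditor runs $\tilde q$ on the recorded data with a fresh seed, and reports

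$$U=\frac1T\sum_t\operatorname{sign}(q_t-\tilde q_t)\,\xi_t+2\ell.$$

By Lemma B.1, $U$ is a certificate, and $EU=2\ell$ whenever $q$ is exact.

**Step 2: lower bound.** Let $\nu$ be a finitely supported prior on $\mathcal P$, with mixture $\bar P$. The conditional distribution functions of $\bar P$ are continuous, so their $\tau$-quantiles define a method that is exact under $\bar P$. For this method and any certificate $U$,

$$E_{\bar P}U=\sum_P\nu(P)E_PU\ge\sum_P\nu(P)E_P\,\mathrm{MACE}.$$

Thus $\mathsf{Cert}(\mathcal P)$ is at least the Bayes risk of every such prior.

It remains to identify the supremum of these risks. Offsets may be restricted to the score interval $I$. The risk depends only on the conditional kernels of $q_t$ given the observed history, and every family of such kernels defines a method.

Let $\rho_t$ be the dominating law of that history. The kernels form a convex, weak-* compact subset of the dual of $L^1(\rho_t;C(I))$. For each $P$, the density of the history times $|F_t(\cdot)-\tau|$ lies in $L^1(\rho_t;C(I))$. So the risk is affine and continuous in the kernels, and it is affine in $\nu$. The minimax theorem [19] allows the infimum and supremum of such a function to be exchanged. The supremum of the Bayes risks is therefore $\mathsf{Learn}(\mathcal P)$. ∎

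### B.2 Proof of Theorem 3.3

The upper bounds are trivial when $r=1$, so assume $r<1$ in Steps 1 and 2.

**Step 1: a finite family.** Round each $\theta_i$ toward zero to a multiple of $r/L$. If $V>0$, put $k=\lceil LV/r\rceil$ and cut time into at most $k$ blocks of length at most $\lceil T/k\rceil$. On each block, replace $a$ by its first value, rounded down to a multiple of $r/L$.

The quantile path changes by at most $2r/L+V/k\le3r/L$ on average. The rounded path $g$ therefore satisfies $\frac1T\sum_t|u_t(g_t)|\le3r$.

In units of $r/L$, the initial value and increments of the rounded drift form an integer vector of length at most $k$ and $\ell_1$ norm at most $2k$. There are at most $2^k\binom{3k}{k}\le16^k$ such vectors. Hence the family $\mathcal N$ of rounded paths satisfies

$$\log|\mathcal N|\le d\log(1+2LB/r)+3(1+LV/r)\le Cnr^2.$$

Take $\varepsilon=3r$. Lemma B.1 and a union bound over $\mathcal N$ and both signs give (a).

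**Step 2: a learner.** Treat each residue class modulo $j$ separately. Give each $g\in\mathcal N$ a weight proportional to $\exp\big(\eta\sum_{t'}\sigma_{t'}(g)\xi_{t'}\big)$, where the sum runs over earlier rounds of the class. Let $q_t$ be a weighted median of the $g_t$.

Set $\sigma_t(g)=\operatorname{sign}(q_t-g_t)$ if $g_t\ne q_t$. Give the remaining paths a common value in $[-1,1]$ that makes the weighted mean of $\sigma_t$ zero. This is possible because $q_t$ is a median.

The unnormalized total weight grows by a factor of at most $\cosh\eta\le e^{\eta^2/2}$ per round. With $\eta=\sqrt{2\log|\mathcal N|/n}$, it follows that $\frac1T\sum_t\sigma_t(g)\xi_t\le\eta$ for every $g$. Lemma B.1 gives $E\,\mathrm{MACE}\le\eta+6r$, which is the upper bound in (c).

**Step 3: hiding the error.** It suffices to construct laws with $j=1$ and $n$ rounds. To obtain general $j$, repeat every feature, drift value and score $j$ times. At each copy of a round, exactly the scores of the earlier rounds have been revealed.

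Fix $D\le n$ and $m=\lfloor n/D\rfloor$. Divide the first $Dm\ge n/2$ rounds into $D$ phases of length $m$. Suppose that each $\omega\in\{\pm1\}^D$ has features and a quantile path $g^\omega$ allowed by Assumption 3.2, such that for some margin $h>0$:

- the features in phase $k$ depend only on $\omega_1,\dots,\omega_{k-1}$;
- $\omega_kg^\omega_t\le-h$ throughout phase $k$;
- the features and the path are zero after the last phase.

Put $R=\max_{t,\omega}|g_t^\omega|$ and $\delta=\min\{Lh,\ \alpha\tau/(8\sqrt m)\}$. In phase $k$, let $P_\omega$ give $s_t$ the following conditional masses, spread uniformly on each interval.

| | $[-R-\frac1L,-R]$ | $[-h,0]$ | $[0,h]$ | $[R,R+\frac1L]$ |
|---|---|---|---|---|
| $\omega_k=+1$ | $\tau$ | $\delta(1-\pi_t)$ | $\delta\pi_t$ | $\alpha-\delta$ |
| $\omega_k=-1$ | $\tau-\delta$ | $\delta(1-\pi_t)$ | $\delta\pi_t$ | $\alpha$ |

Here $\pi_t$ starts each phase at $1/2$. Its odds are multiplied by $\tau/(\tau-\delta)$ after a score in the first interval, by $(\alpha-\delta)/\alpha$ after a score in the last, and by one otherwise. After the last phase, scores are uniform on $[-\tau/L,\alpha/L]$.

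All densities are at most $L$, and $F_t(g_t^\omega)=\tau$. Hence $P_\omega\in\mathcal P$.

Under the mixture $P_0$, the history at the start of phase $k$ is independent of $\omega_k$. The multipliers above are the likelihood ratios, so $\pi_t$ is the posterior probability of $\omega_k=+1$. The frozen head has $u_t(0)=\delta(1-\pi_t)$ in the first row and $u_t(0)=-\delta\pi_t$ in the second. Its error under $P_0$ is therefore

$$\pi_t\,\delta(1-\pi_t)-(1-\pi_t)\,\delta\pi_t=0.$$

So the frozen head is exact, and $P_0\in\mathcal P$ with $\theta=0$ and $a=0$.

The log odds move by at most $2\delta/(\alpha\tau)$ per round. Within a phase, $\pi_t$ is thus a $P_0$-martingale with increments at most $\delta/(2\alpha\tau)$. The maximal Azuma inequality gives

$$P_0\Big(\max_{t\text{ in phase }k}|\pi_t-\tfrac12|>y\Big)\le2\exp\Big(-\frac{2(\alpha\tau y)^2}{m\delta^2}\Big).\tag{2}$$

For $y=1/4$, this is at most $2e^{-8}<0.001$. By Markov's inequality, with probability at least $0.99$ we have $\pi_t\in[\frac14,\frac34]$ throughout at least half of the phases. In that event $\mathrm{MACE}\ge\delta/16$.

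Furthermore, at every offset the absolute errors in the two rows sum to at least $\delta$. Any method therefore has expected error at least $\delta E_0\min(\pi_t,1-\pi_t)\ge\delta/5$ in each round of each phase. Hence $\mathsf{Learn}(\mathcal P)\ge\delta/10$.

**Step 4: choosing the paths.** Since $\delta\ge c\min\{Lh,\sqrt{D/n}\}$, it remains to match each term of $r$.

*Drift.* We may assume $L^2V^2n\ge1$, since otherwise the other term dominates up to a constant. Take

$$\theta=0,\qquad D=\min\{n,\lceil(L^2V^2n)^{1/3}\rceil\},\qquad h=\frac V{2D},$$

with zero features and $a_t=-\omega_kh$ in phase $k$. The variation is at most $2hD=V$, and $\delta\ge c\min\{1,(LV/n)^{1/3}\}$.

*Linear head.* Take $a=0$ and $\theta_d=B$. Put $X=2LBn/d$ and $\ell=\min\{\lceil\frac14\log_2X\rceil,\lfloor n/d\rfloor\}$. For each $i<d$, use $\ell$ phases to bisect $[-B,B]$, with the sign $+1$ selecting the lower half. If the current midpoint is $b$, use the feature $z=(e_i-\frac bBe_d)/2$, where $e_i$ are the coordinate vectors. Then $\langle\theta,z\rangle=(\theta_i-b)/2$.

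Let $\theta_i$ be the midpoint of the final interval. This gives $D=(d-1)\ell\le n$ and $h=B2^{-\ell-1}$. Because $LB\ge\sqrt{LB}=\sqrt{Xd/(2n)}$,

$$Lh\ge c\sqrt{\tfrac dn}\,X^{1/4}\ge c\sqrt{\tfrac dn\log X},\qquad \frac Dn\ge c\min\Big\{1,\frac dn\log X\Big\}.$$

The better of the two constructions has $\delta\ge cr$. This proves (b) and completes (c). ∎

### B.3 Proof of Proposition 3.4

Use the drift paths of Step 4 with

$$D=\Big\lceil\big(4T\log T/(\alpha\tau\kappa)^2\big)^{1/3}\Big\rceil,\qquad h=\frac1{2D},\qquad\delta=2h.$$

In the table, replace the outer intervals by $[-\tau,-h]$ and $[h,\alpha]$. In the two middle masses, clip $\pi_t$ to $[\frac{1-\kappa}2,\frac{1+\kappa}2]$. After the last phase, use the uniform law on $[-\tau,\alpha]$.

The outer densities are $1+O(h)$, and the middle ones lie in $[1-\kappa,1+\kappa]$. In every phase $|u_t(0)|\ge\delta/4$, so $\mathrm{MACE}\ge\delta/8$ surely.

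The likelihood ratios are unchanged, so (2) applies with $y=\kappa/2$. Clipping therefore occurs with probability at most $2DT^{-2}\le2/T$ under the mixture. Let $P_0$ follow the mixture until clipping is first needed, and use uniform scores from then on. It makes the frozen head exact, and it is within $2/T$ of the mixture. ∎

### B.4 Proof of Theorem 3.5

(a) Let $g$ be the true path. Subtracting a small constant gives $\sigma\in\Sigma$ that agrees with $\operatorname{sign}(q-g)$ wherever $q_t\ne g_t$. Then $\mathrm{MACE}=\frac1T\sum_t\sigma_tu_t(q_t)$, and Lemma B.1(ii) applies.

(b) Order $\Sigma$, and let $A_\sigma$ be the set of hit sequences for which $\sigma$ is the first maximizer in $\hat M$. Changing one hit in the direction of $\sigma_t$ raises the sum for $\sigma$ by one, and raises no other sum by more. Thus $A_\sigma$ is closed under such changes.

For nonempty $A_\sigma$, define $p_t=P_0(H_t=1\mid H_{<t},A_\sigma)$. If $\sigma_t=1$, closure and independence give

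$$P_0(A_\sigma\mid H_{<t},H_t=1)\ge P_0(A_\sigma\mid H_{<t},H_t=0),$$

so $p_t\ge\tau$. Similarly, $p_t\le\tau$ if $\sigma_t=-1$.

Choose $g\in\mathcal G$ with $\operatorname{sign}(q-g)=\sigma$. By these inequalities, there is a continuous $F_t$, depending on past hits, with $F_t(g_t)=\tau$ and $F_t(q_t)=p_t$. This defines $P_\sigma\in\mathcal P(\mathcal G)$, whose hits have law $P_0(\cdot\mid A_\sigma)$. Under $P_\sigma$,

$$\hat M=\frac1T\sum_t\sigma_t\xi_t,\qquad\mathrm{MACE}=\frac1T\sum_t\sigma_tu_t(q_t).$$

By Lemma B.1(ii), the two have equal means, and $\hat M\le\mathrm{MACE}+x$ with probability at least $1-\beta$. Apply the hypothesis on $U$ to each $P_\sigma$ and average with weights $P_0(A_\sigma)$. The averaged law of the hits is $P_0$, which gives both claims. ∎

### B.5 Proof of Theorem 3.6

Here $\tilde O$ hides constants and powers of $\log T$. Vectors are indexed by the $K\asymp T^{2/5}$ blocks, and norms are Euclidean.

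Let $a_t$ be the true quantile path, which is constant in part (a). Since $j=1$, the indicators $\mathbb I(s_t\le a_t)$ are i.i.d. Bernoulli$(\tau)$. Let $\zeta_b$ be their centered sum over block $b$, and put $N=S-\zeta$. Bernstein's inequality for the independent sub-exponential variables $\zeta_b^2$, together with Hoeffding's inequality, gives with probability $1-O(1/T)$

$$\big|\|\zeta\|^2-Km\alpha\tau\big|=O\big(T^{4/5}\sqrt{\log T}\big),\qquad\max_b|\zeta_b|=\tilde O(\sqrt m).\tag{3}$$

In particular, $\|\zeta\|\le\sqrt T$.

**Step 1: part (a).** Given the unordered scores, each count in (C1) is hypergeometric. Bernstein's inequality and a union bound over at most $T^4$ rectangles give (C1). For (C2), transform the scores to uniform variables and apply Bernstein's inequality to all intervals of a grid with mesh $1/T$.

By Hoeffding's inequality, $O(\sqrt{T\log T})$ scores lie between $\hat c$ and the true quantile. Condition (C1) then gives $|N_b|=O(m\sqrt{\log T/T})$, so $\|N\|=O(\sqrt{m\log T})$. Expanding $\|\zeta+N\|^2$ and using (3) gives (C3). The total failure probability is $O(1/T)$.

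**Step 2: counting scores under the drift curve.** For part (b), assume (C1)–(C3). Put $J_t^+=(a_t,\hat c]$ and $J_t^-=(\hat c,a_t]$, at least one of which is empty. Define

$$N_b^\pm=\sum_{t\in b}\mathbb I(s_t\in J_t^\pm),\qquad\mu_b^\pm=\sum_{t\in b}\hat G(J_t^\pm),\qquad\mu=\mu^+-\mu^-.$$

Then $N=N^+-N^-$. Let $V_I$ be the variation of $a$ within a set $I$ of consecutive rounds. Put $w_b=mLV_b$, so that $\sum_bw_b\le LVm$. We claim that

$$|N_b^\pm-\mu_b^\pm|=\tilde O\Big(\sqrt{\mu_b^\pm+w_b+1}\Big).\tag{4}$$

Fix a sign and omit it from the notation. Call $|I|\hat G(J)$ the *mass* of a rectangle $I\times J$. Choose $k$ with $\sqrt{w_b+1}\le2^k<2\sqrt{w_b+1}$, so that $2^k\le m$ for large $T$. For a dyadic subinterval $I$ of $b$, let $J_I$ and $J^I$ be the intersection and the union of the $J_t$ over $t\in I$.

The region $\{(t,s):t\in b,\ s\in J_t\}$ contains the following disjoint rectangles:

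- $b\times J_b$, whose mass is at most $\mu_b$;
- $I\times(J_I\setminus J_{I'})$ for each $I$ of depth $1\le i\le k$, where $I'$ is the parent of $I$.

The rest of the region is covered by the rectangles $I\times(J^I\setminus J_I)$ of depth $k$.

A rectangle of the second kind has height at most $V_{I'}$. By (C2), the $2^i$ such rectangles of depth $i$ have total mass at most $4w_b2^{-i}+\lambda$. By (C1) and Cauchy–Schwarz, their counts differ from their masses by a total of at most

$$\lambda\big(\sqrt{4w_b+2^i\lambda}+2^i\big)=\tilde O\big(\sqrt{w_b+1}\big).$$

The covering rectangles have total mass at most $2w_b2^{-k}+\lambda$. So both their total mass and, by (C1), their total count are $\tilde O(\sqrt{w_b+1})$. Applying (C1) to $b\times J_b$ and summing over depths proves (4).

If $\mu_b^+$ and $\mu_b^-$ are both positive, then $|a_t-\hat c|\le V_b$ throughout the block. Hence (C2) gives, in every case,

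$$\mu_b^++\mu_b^-\le|\mu_b|+2w_b+\lambda.\tag{5}$$

Write $\|\mu\|=xT^{2/5}$. From (4) and (5),

$$\sum_b(N_b^++N_b^-)+\|N-\mu\|^2=\tilde O\big((x+1)T^{3/5}\big).\tag{6}$$

**Step 3: the cross term.** We show that

$$|\langle\zeta,\mu\rangle|=\tilde O\big((x+1)T^{4/5}\big).\tag{7}$$

Call a block *light* if $w_b\le T^{2/5}$, which is a nonrandom property. There are $O(T^{1/5})$ other blocks. By (3) and Cauchy–Schwarz, they contribute $\tilde O(xT^{4/5})$.

For the rest of this step, restrict all vectors to light blocks. Define $v(y)_b=\#\{t\in b:a_t<y\}$. As $y$ varies, this gives at most $T+1$ nonrandom vectors. By Hoeffding's inequality, with probability $1-O(1/T)$ all of them satisfy $|\langle\zeta,v\rangle|=\tilde O(\sqrt m\,\|v\|)$.

Let $y_1\ge y_2\ge\cdots$ be the scores not exceeding $\hat c$. Then $\mu^+=\frac1T\sum_iv(y_i)$. The vectors $v(y_i)$ are nonnegative and coordinatewise nonincreasing in $i$, so $\|v(y_i)\|\le T\|\mu^+\|/i$. Summing the harmonic series gives

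$$|\langle\zeta,\mu^+\rangle|=\tilde O(\sqrt m\,\|\mu^+\|).$$

The same argument applies to $\mu^-$, using $\#\{t\in b:a_t\ge y\}$ and the scores above $\hat c$ in increasing order.

On light blocks, $\|w\|^2\le T^{2/5}LVm=O(T)$. Thus (5) gives $\|\mu^\pm\|=\tilde O(xT^{2/5}+T^{1/2})$, and (7) follows.

**Step 4: part (b).** Expand

$$\|S\|^2=\|\zeta\|^2+\|N\|^2+2\langle\zeta,\mu\rangle+2\langle\zeta,N-\mu\rangle.$$

We have $\|N\|^2\ge\frac12\|\mu\|^2-\|N-\mu\|^2$. By (3) and (6), the last inner product is $\tilde O(\sqrt{x+1}\,T^{4/5})$. Combining these facts with (C3), (3), (6) and (7) yields $x^2=\tilde O(x+1)$, so $x=\tilde O(1)$.

Fewer than $m$ rounds lie outside the blocks. Therefore (6) gives

$$\frac1T\sum_t\big|\mathbb I(s_t\le\hat c)-\mathbb I(s_t\le a_t)\big|=\tilde O(T^{-2/5}).$$

So $\tilde M$ is within $\tilde O(T^{-2/5})$ of $\frac1T\sum_t|H_t-\mathbb I(s_t\le a_t)|$. The $t$-th summand has conditional mean $|F_t(q_t)-F_t(a_t)|=|u_t(q_t)|$. By Azuma's inequality, this average is within $\tilde O(T^{-1/2})$ of MACE with probability $1-O(1/T)$.

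**Step 5: part (c).** Rescale so that $L=2$, and let the i.i.d. law be uniform on $[-\tau,\alpha]$. Use the laws of Section B.3 with $\pi_t$ replaced by $1/2$. Take $D=\lceil T^{2/5}\rceil$, phases of length $m'=\lfloor T/D\rfloor$, $h=c_1/D$ and $\delta=2h$, where $2c_1\le V$. Each of these laws lies in the model and gives the frozen head $\mathrm{MACE}\ge h/2$.

In phase $k$ the scores are independent with density $1+\omega_k\phi$, for a fixed function $\phi$ with $\varrho=\int\phi^2=O(h^2)$. The mixture satisfies

$$1+\chi^2=\Big[\tfrac12(1+\varrho)^{m'}+\tfrac12(1-\varrho)^{m'}\Big]^D\le\exp\big(Dm'^2\varrho^2/2\big)=\exp\big(O(c_1^4)\big).$$

For small $c_1$, it is within total variation $0.01$ of the uniform law. This proves the first claim.

Finally, the drift construction in Theorem 3.3(b) has no features, and its hits are i.i.d. Bernoulli$(\tau)$ under $P_0$. A hit-based $U$ therefore has the same distribution under $P_0$ as under the uniform law. Inequality (1) proves the second claim. ∎
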